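\documentclass{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}

\title{The Price of Representation Selection\\ in Linear MDPs Is Additive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider regret minimization over $K$ episodes of a finite-horizon Markov decision process (MDP) with finitely many actions. The learner receives nested linear representations of dimension at most $D$. It is not told the dimension $d_\star$ of the smallest one that makes the MDP linear. We give a polynomial-time algorithm with regret $\sqrt{d_\star K}+D$, up to a factor linear in the number of actions and polynomial in the horizon and in logarithms. The first term is unavoidable even when the right representation is known. No diversity, separation or gap condition is needed. We also prove that the additive term $D$ is necessary, already with two actions and a logarithmic horizon. Together, these results give a sharp threshold: the optimal rate can be attained simultaneously for all $d_\star\le K^{1/2}$, and the exponent $1/2$ cannot be increased.
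\end{abstract}

\section{Introduction}
Guarantees for reinforcement learning (RL) in large state spaces usually start from a representation that is known to be correct. In a linear MDP with $d$ known features, for example, the regret after $K$ episodes is of order $\mathrm{poly}(d)\sqrt K$ \citep{jin,he}. A designer seldom has this knowledge. A small representation may miss part of the dynamics and lead to linear regret, while a large one is safe but slow to learn. One would like to supply several candidates and do as well as if the smallest correct one had been revealed.

\citet{papini} showed how to select and combine representations when all of them are correct. When some may be wrong, the known guarantees are much weaker. They degrade the rate to $K^{2/3}$ \citep{lee}, square the dependence on the dimension \citep{pacchiano,cutkosky}, or assume that wrong candidates are wrong by a margin \citep{ghoshrl}. With very large action sets some loss is unavoidable, even in bandits \citep{zhu}. With few actions, \citet{fkl19,fkl20} asked whether selection in contextual bandits can be done at no cost. MDPs add a further difficulty. A wrong representation also misdirects exploration, so the learner may never visit the states that would expose it. App.~\ref{app:related} discusses this literature further.

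\textbf{Contributions.} We determine the price of selection in linear MDPs with few actions, as a function of the dimensions and of $K$.
\textbf{1)} We prove that guarding against a representation of dimension $D$ can force regret $\Omega(D/\log D)$ on an MDP that is linear in two features. As a consequence, no bound of the form $K^{1-\alpha}d_\star^{\alpha}$ holds for all $d_\star$.
\textbf{2)} We show that this is the whole price. Our algorithm has regret of order $\sqrt{d_\star K}+D$, so the overhead does not grow with $K$ beyond logarithms.
\textbf{3)} The main tool is a new upper confidence bound on the optimal value. It is valid whenever the large representation is correct, however poor the exploration was. It is tight whenever a small representation of dimension $d$ is correct. In that case it certifies $\eps$-optimality at regret $\sqrt{dD}/\eps+D$, whereas learning with $D$ features costs $D/\eps$ in the worst case.

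\section{Preliminaries}
We consider an MDP with a measurable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, horizon $H$ and transition kernels $p_h$. Rewards lie in $[0,1]$ and have means $r_h$. Initial states are drawn independently from an unknown distribution $\mu$. We write $x=(s,a)$ and $P_hV(x)=\int V\,\mathrm dp_h(\cdot|x)$.

Policies may be randomized and may depend on the history within an episode. Let $J(\pi)$ be the expected return of $\pi$, let $\pi^\star$ be an optimal policy, and set $J^\star=J(\pi^\star)$ and $\Delta(\pi)=J^\star-J(\pi)$. If $\pi_k$ is played in episode $k$, the regret is $R(K)=\sum_{k=1}^K\Delta(\pi_k)$.

\paragraph{Linear Representation.} A representation of dimension $d$ is a sequence of known bounded maps $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$.

\begin{definition}[Realizability]
A representation $\phi$ is realizable if, for every $h$ and every bounded measurable $V$, the functions $r_h$ and $P_hV$ are linear in $\phi_h$.
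\end{definition}

This is the linear (low-rank) MDP condition of \citet{jin}, without bounds on the norms of the parameters.

\begin{assumption}[Nested Candidates]\label{asm}
The learner is given representations $\phi^{(1)},\dots,\phi^{(N)}$ of dimensions $d_1<\dots<d_N=D$. Each $\phi^{(j)}$ consists of the first $d_j$ coordinates of $\phi^{(N)}$, and $\phi^{(N)}$ is realizable.
\end{assumption}

Let $j_\star$ be the smallest realizable index and $d_\star=d_{j_\star}$. Nothing is assumed about the candidates below $j_\star$. The notation $\wt O$ hides factors polynomial in $A$, $H$ and $\log(K/\delta)$, where $\delta$ is the failure probability. Even when $j_\star$ is known, the worst-case regret is $\Omega(\sqrt{d_\star K})$ for $d_\star\le K$, as one sees from $d_\star/2$ independent two-armed bandits. Tab.~\ref{tab} compares the available bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
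\begin{tabular}{|l|c|c|}
\hline
Method & Wrong candidates allowed & Worst-case regret\\
\hline\hline
Known representation \citep{he} & no & $d_\star\sqrt K$\\
LSVI-LEADER \citep{papini} & no & $\sqrt{Nd^3K}$\\
\citet{lee} & yes & $\mathrm{poly}(d_\star)K^{2/3}$\\
Balancing \citep{cutkosky} & yes & $d_\star^2\sqrt K$\\
This work (Thm.~\ref{thm:upper}) & yes & $\sqrt{d_\star K}+D$\\
\hline
\end{tabular}
\caption{Leading dependence on the dimensions and on $K$. In the second row all candidates have dimension $d$. The fourth row uses the first as base learner. Unlike the others, our bound carries a factor $A$.}
\label{tab}
\end{table}

\section{The Price of Selection in Linear MDPs}
This section shows that an additive term of order $D$ is both necessary and sufficient.

\subsection{An Additive Price is Necessary}\label{sec:necessary}

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $D=2^{k+1}+2$, $H=k+2$, $A=2$ and $K\ge D$. There are two nested representations, of dimensions $2$ and $D$, such that every algorithm satisfies at least one of the following:
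\begin{enumerate}
\item[(i)] $\E R(K)\ge D/(10^5H)$ on an MDP where the small representation is realizable;
\item[(ii)] $\E R(K)\ge K/16$ on an MDP where the large representation is realizable.
\end{enumerate}
\end{theorem}

Taking $K\approx D^{3/2}$ shows that, in any guarantee of the form $\wt O(\sqrt{d_\star K})+G$, the term $G$ must be $\Omega(D/\log D)$. Taking $D\approx K^{1-\alpha/2}$ rules out regret $\wt O(K^{1-\alpha}d_\star^\alpha)$ for every $\alpha\in(0,1)$. Thus even the weak form of the question of \citet{fkl20} has a negative answer in linear MDPs.

\textbf{Proof sketch of Thm.~\ref{thm:lower}.} The agent can collect reward $1/2$ or enter a maze. In the first MDP the maze moves the agent uniformly at random and pays nothing. In the second it hides a combination lock that pays $1$. The cells of the lock are placed so that the two mazes look alike until the observed trajectories form cycles. This takes about $D/H$ visits, and each visit costs $1/2$ in the first MDP. The proof is in App.~\ref{app:lower}.

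\subsection{An Additive Price is Sufficient}

\begin{theorem}\label{thm:upper}
Under Asm.~\ref{asm}, for every $K\ge1$ and $\delta\in(0,1)$, the algorithm of Sec.~\ref{sec:alg} satisfies, with probability at least $1-\delta$,
\[
R(K)\le A\,\big(H\log(2AK/\delta)\big)^{O(1)}\Big(\sqrt{d_\star K}+D\Big).
\]
It uses a number of real arithmetic operations polynomial in $K$, $D$, $A$, $H$ and $\log(1/\delta)$.
\end{theorem}

The exponent $O(1)$ is an absolute constant. It is large, and we have not tried to reduce it. An arbitrary list containing one realizable representation, of dimension $d$, can be made nested by sorting and concatenating. The regret is then $\wt O(\sqrt{NdK}+\sum_jd_j)$.

For an infinite nested sequence, we can discard the candidates of dimension above a budget $B$. This gives regret $\wt O(\sqrt{d_\star K}+B)$ for every $d_\star\le B$. By Thm.~\ref{thm:lower}, regret $B$ at $d_\star=2$ can force linear regret at a dimension $O(B\log B)$. So the budget buys full adaptivity below $B$ and no guarantee much above it. The choice $B=\sqrt K$ gives the threshold.

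\begin{corollary}
For every nested sequence, one algorithm has expected regret $\wt O(\sqrt{d_\star K})$ simultaneously for all $d_\star\le K^{1/2}$. The statement is false if $1/2$ is replaced by a larger constant.
\end{corollary}

\section{Representation Selection by Certification}\label{sec:alg}
From now on we divide rewards by $H$, so that returns lie in $[0,1]$. We assume $D\le K$, since otherwise Thm.~\ref{thm:upper} is trivial. Let
\[
L=\lceil C_0H\log(2AK/\delta)\rceil
\]
for a large absolute constant $C_0$. Among the candidates whose dimensions lie in the same interval $(2^{k-1},2^k]$, we keep only the largest. This at most doubles $d_\star$ and ensures $N\le L$.

The algorithm learns with the smallest candidate it has not rejected. It stores what it has learned as estimated action gaps, which we call costs.

\begin{definition}
A cost function is a sequence $c_h:\mathcal S\times\mathcal A\to[0,1]$ with $\min_ac_h(s,a)=0$. Let $C(\pi)=\E^\pi\sum_hc_h(x_h)$, and let $\pi_c$ always play the first action of zero cost. We call $c$ $\eps$-faithful if, for all $\pi$,
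\[
C(\pi)\le2\Delta(\pi)+\eps\qquad\text{and}\qquad\Delta(\pi)\le2C(\pi)+\eps .
\]
\end{definition}

Two subroutines are constructed in App.~\ref{app:upper}. In their statements, $\phi$ and $\psi$ are nested representations of dimensions $d\le d'\le K$, the accuracy satisfies $K^{-1/2}\le\eps\le1$, and
\[
B(d,d',\eps)=AL^{C_1}\big(\sqrt{dd'}/\eps+d'\big)
\]
for an absolute constant $C_1\ge1$. ``With high probability'' (w.h.p.) is defined in App.~\ref{app:notation}. It permits a union bound over all calls.

\begin{proposition}\label{prop:refine}
$\textsc{Refine}(\phi,c,\eps)$ uses between $4d/\eps^2$ and $B(d,d,\eps)/\eps$ episodes and returns a cost function. If $\phi$ is realizable and $c$ is $\eps$-faithful, then w.h.p.\ its regret is at most $B(d,d,\eps)$ and its output is $(\eps/2)$-faithful.
\end{proposition}

\begin{proposition}\label{prop:certify}
$\textsc{Certify}(\phi,\psi,c,\eps)$ uses at most $B(d,d',\eps)/\eps$ episodes and returns a number $\wh U$. The following hold w.h.p.
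\begin{enumerate}
\item[(a)] If $\psi$ is realizable, then $\wh U\ge J^\star-\eps$, whatever $\phi$ and $c$ are.
\item[(b)] If $\phi$ is realizable and $c$ is $\eps$-faithful, then $\wh U\le J^\star+\eps$ and the regret of the call is at most $B(d,d',\eps)$.
\end{enumerate}
\end{proposition}

\paragraph{Proof sketch of Prop.~\ref{prop:certify}.} We run value iteration with the small representation. Let $f$ be the true backup at some stage and $g$ its fit. For any $\lambda>0$ we have $f\le g+\lambda+(f-g)^2/(2\lambda)$, so the squared misfit is a valid bonus. Two independent regressions on $\psi$ estimate it without bias. The estimate is very noisy at each state, but the noise cancels when averaged over states. To keep the maximum over actions from destroying this cancellation, we sum the estimates over all actions and attach the sum to the state.

Under any state distribution, the averaged noise is bounded by a certain Frobenius norm. If $\phi$ is wrong, this norm may be large under $\pi^\star$. We therefore add an artificial zero-mean quadratic form whose fluctuations have a larger multiple of the same norm. With constant probability it outweighs the noise under $\pi^\star$, which gives (a) with no coverage requirement. If $\phi$ is realizable, next-state distributions lie in a $d$-dimensional space and the data cover them. The norm is then small, which gives (b).

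\begin{center}
\fbox{\parbox{0.94\linewidth}{
\textbf{Algorithm 1.} Set $\underline J=0$. For $i=1,\dots,N$, set $c\equiv0$ and $B_i=AL^{C_1+2}(\sqrt{d_iK}+D)$, and run phases $\eps=1,\frac12,\frac14,\dots$ until candidate $i$ is rejected:
\begin{enumerate}
\item Play $\pi_c$ for $\lceil L/\eps^2\rceil$ episodes and let $\wh J$ be the average return.
\item For each $j>i$ with $d_j\le\eps^2K$, reject $i$ if $\textsc{Certify}(\phi^{(i)},\phi^{(j)},c,\eps)>\wh J+3\eps$.
\item Set $c\leftarrow\textsc{Refine}(\phi^{(i)},c,\eps)$, and then $\underline J\leftarrow\max\{\underline J,\wh J-\eps\}$.
\end{enumerate}
Also reject $i$ as soon as the sum of $(\underline J-\text{return})$ over the episodes of the current phase exceeds $2B_i$. Stop after $K$ episodes. If all candidates are rejected, play arbitrarily.
}}
\end{center}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
A phase $\eps<1$ starts only after \textsc{Refine} has finished at accuracy $2\eps$, which takes at least $d_i/\eps^2$ episodes. So every phase has $\eps\ge\sqrt{d_i/K}$, and each candidate has at most $L$ phases. Every call in a phase has $\sqrt{d_id_j}/\eps\le\sqrt{d_iK}$. Hence a phase has at most $B_i/\eps$ episodes.

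With probability at least $1-\delta$, three things hold. The two propositions hold for all calls, where an interrupted call is completed virtually. Every $\wh J$ is within $\eps$ of $J(\pi_c)$. On every interval of episodes, the sum of the returns is within $\sqrt{LK}\le B_i$ of the sum of the $J(\pi_k)$, by Azuma's inequality. We work on this event. In particular, $\underline J\le J^\star$ at all times.

\emph{Candidate $j_\star$.} The zero cost function is $1$-faithful, so by induction $c$ is $\eps$-faithful in phase $\eps$. The regret of the phase is then at most $B_i$, and the test on returns does not fire. Also $\wh J\ge J^\star-2\eps$ and $\wh U\le J^\star+\eps$, so Step 2 does not reject. Thus $j_\star$ is never rejected.

\emph{Candidates $i<j_\star$.} Let $\eps_\star=\sqrt{d_\star/K}\le1$. We claim that $J^\star-\underline J\le10\max\{\eps,\eps_\star\}$ during phase $\eps$. This is clear for $\eps=1$. Otherwise, candidate $i$ has completed a phase $\eps'$ with $\eps_\star\le\eps'\le2\max\{\eps,\eps_\star\}$. In that phase it passed the test against $j_\star$, so $J^\star\le\wh J+4\eps'$ by Prop.~\ref{prop:certify}(a). Therefore $\underline J\ge J^\star-5\eps'$, which proves the claim.

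By the test on returns, a phase with $m\le B_i/\eps$ episodes has regret at most
\[
m(J^\star-\underline J)+2B_i+1+\sqrt{LK}\le14B_i+10m\eps_\star .
\]
Summing over at most $L^2$ phases gives $R(K)\le14L^2B_{j_\star}+10\sqrt{d_\star K}$. Undoing the scaling multiplies this by $H$.

The subroutines consist of polynomially many least-squares fits and closed-form updates, which are evaluated only at observed states. This gives the running time.
\end{proof}

\section{Conclusions}
With few actions, not knowing the right linear representation costs an additive term of the order of the largest dimension considered, and this term cannot be removed. Several questions remain. We do not know the optimal dependence on $H$ and $A$, and our analysis needs independent initial states. It is also open whether certification can be combined with the constant-regret guarantees of \citet{papini}, or extended to MDPs that only satisfy Bellman closure.

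\appendix
\section{Related Work}\label{app:related}
\citet{papini} and \citet{relex} select among realizable representations in order to obtain constant regret under gap and diversity conditions. Our objective is different: we bound the worst-case regret and allow wrong candidates. \citet{tirinzoni} show that asymptotic instance-dependent regret cannot adapt to $d_\star$ in nested linear bandits. This does not conflict with a bound of order $\sqrt K$.

The closest work is that of \citet{fkl19}. They obtain regret $K^{2/3}d_\star^{1/3}$ in linear contextual bandits with well-conditioned features, by estimating a squared misfit faster than the large model can be learned, as in \citet{kong}. We take that idea from them. \citet{muthu} weaken the conditions on the features, and \citet{ghosh} obtain adaptive rates under further assumptions. What is new here is the use of the estimate as a signed bonus inside value iteration, in a way that stays valid without coverage.

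Several other ingredients are borrowed. The test on returns is the misspecification test of regret balancing \citep{pacchiano,cutkosky}. Optimism through artificial noise is the principle of randomized value iteration \citep{zanette}. Using fresh data to obtain pointwise confidence intervals goes back to \citet{auer}, and domination by the uniform policy to \citet{kearns}. Our exploration routine combines regret-aware experimental design \citep{wagenmaker}, policy optimization with bonuses \citep{pcpg,luo} and inverse gap weighting \citep{abe}. The lower bound uses a lock with hidden labels, as in \citet{sekhari}. Its analysis resembles that of sparse block models \citep{mossel}.

\section{Notation}\label{app:notation}
We write $\E^\pi f_h$ for the expectation of $f_h(x_h)$ or $f_h(s_h)$ over a new episode played with $\pi$, with the data held fixed. We write $\E_\nu$ for integration over a state distribution $\nu$, and $\Lambda^\dagger$ for the pseudo-inverse. Stage indices are dropped when they are clear.

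A quantity is \emph{negligible} if it is at most $(AKL/\delta)^{O(1)}A^He^{-\Omega(L)}$, with constants independent of $C_0$. For large $C_0$, such a quantity is smaller than any fixed negative power of $AKL/\delta$, and $L/H$ exceeds any fixed constant. We denote negligible terms by $o$. An event holds \emph{w.h.p.} if its complement has negligible probability.

A random set of triples $(h,s,a)$ is \emph{exceptional} if each fixed triple belongs to it with probability at most $(AKL)^{O(1)}e^{-\Omega(L)}$. A state is exceptional if one of its actions is. By Lem.~\ref{lem:exceptional}, w.h.p.\ every policy visits an exceptional state with negligible probability. All functions that we integrate along policies are bounded by $(AKL)^{O(1)}$. So an inequality that holds outside an exceptional set can be integrated along any policy, even one that depends on the data, at an additive cost $o$.

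\section{An Additive Price is Necessary: Proofs of Section~\ref{sec:necessary}}\label{app:lower}
In this appendix rewards are not rescaled. Let $m=2^k$.

\paragraph{Step 1. The instances.} At stage $1$ there is a single state. One action \emph{leaves}: it pays $1/2$ and leads to an absorbing state without rewards. The other \emph{enters}: it pays $0$ and leads to a uniform cell of layer $0$. The layers $l=0,\dots,k$ occupy stages $2,\dots,H$, and each has $m$ cells.

In the MDP $M_0$, the next cell is always uniform and cells pay nothing.

An alternative $M_z$ is specified by a set of exactly $q_lm$ \emph{live} cells in each layer $l$, where $q_l=2^{-l}$, and by a \emph{key} action for each cell. If the key is played in a live cell, the next cell is uniform among the live cells. Otherwise it is uniform among the other cells. The single live cell of layer $k$ pays $1$. All cells of layer $0$ are live, so $J^\star=1$ in $M_z$.

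The small representation equals $(1,0)$ for leaving and in the absorbing state, and $(0,1)$ elsewhere. It is realizable in $M_0$. The large one appends the indicators of the $2m$ cell--action pairs. It is realizable in every $M_z$.

\paragraph{Step 2. Good transcripts.} Let $n=\lfloor m/(1000H)\rfloor$ and $u=nH/m\le10^{-3}$. Suppose that (i) fails on $M_0$. Then the expected regret there is at most $(n+1)/16$. Each entry costs $1/2$, so the algorithm enters more than $n$ times with probability at most $1/8$.

Form the bipartite graph that joins each entering episode to the cells it visited. Call the transcript of the $K$ episodes \emph{good} if there are at most $n$ entries, this graph is a forest, and at most $16n$ ordered pairs of entries (equal ones included) lie in a common component.

In $M_0$, the cells of the first $n$ entries can be drawn in advance, independently and uniformly. The expected number of cycles through $j\ge2$ entries is at most $n^j(H/m)^j=u^j$. Counting paths in the same way, the expected number of connected ordered pairs is at most $n\sum_{j\ge0}u^j\le2n$. So the transcript is good with probability at least $1-\frac18-\frac18-2u^2\ge\frac12$ in $M_0$.

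\paragraph{Step 3. The likelihood ratio.} Fix a good transcript and draw $z$ uniformly. We show that the likelihood ratio of $M_z$ to $M_0$ has mean at least $1/2$. This ratio is zero if the transcript visits the live cell of layer $k$. Otherwise it is the product, over observed transitions $(y,a,y')$ into layers $l\ge1$, of
\[
f(y,a,y')=\begin{cases}\one\{y'\text{ live}\}/q_l&\text{if $y$ is live and $a$ is its key},\\ \one\{y'\text{ not live}\}/(1-q_l)&\text{otherwise.}\end{cases}
\]

Let $\mathsf I$ be the law under which the visited cells have independent labels: a cell of layer $l$ is live with probability $q_l$, and keys are uniform. Since $q_l=q_{l-1}/2$, each factor $f$ has conditional mean $1$ under $\mathsf I$ given the label of either endpoint. The observed transitions form a forest on the visited cells. Integrating out leaves one at a time shows that $\mathsf Q=(\prod f)\,\mathsf I$ is a probability measure, and that each cell has the same marginal under $\mathsf Q$ as under $\mathsf I$. Different components are independent under $\mathsf Q$.

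Fix $l\ge1$ and write $q=q_l$. Let $v\le n$ be the number of visited cells in layer $l$, and let $t$ be the number of live ones among them. Then $\E_{\mathsf Q}t=qv$ and $\operatorname{Var}_{\mathsf Q}t\le16nq(1-q)$. The law of the labels under uniform $z$ has density $\prod_l\varrho_l$ with respect to $\mathsf I$, where
\[
\varrho_l=\frac{\prod_{0\le i<t}\big(1-\frac i{qm}\big)\prod_{0\le i<v-t}\big(1-\frac i{(1-q)m}\big)}{\prod_{0\le i<v}\big(1-\frac im\big)} .
\]
Let $g(y)=\int_0^y\log(1-y')\,\mathrm dy'$, so that $g''\ge-2$ on $[0,\frac12]$. If $t\le qm/2$, comparing sums with integrals gives
\begin{align*}
\log\varrho_l&\ge m\Big[q\,g\Big(\frac t{qm}\Big)+(1-q)\,g\Big(\frac{v-t}{(1-q)m}\Big)-g\Big(\frac vm\Big)\Big]-\frac{2v}m\\
&\ge-\frac{(t-qv)^2}{q(1-q)m}-\frac{2v}m .
\end{align*}

By Markov's inequality, the following hold with $\mathsf Q$-probability at least $1-2u-64u$: we have $t\le qm/2$ in every layer $l\ge1$, and the terms $(t-qv)^2/(q(1-q)m)$ sum to at most $1/4$. In layer $k$ the first condition says $t=0$, so the paying cell is not visited. The mean likelihood ratio is therefore at least $(1-66u)e^{-1/4-2u}\ge1/2$.

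\paragraph{Step 4. Concluding the proof.} By Steps 2 and 3, there is a $z$ such that, in $M_z$, the algorithm enters at most $n\le K/2$ times with probability at least $1/4$. Leaving costs $1/2$ in $M_z$. Hence $\E R(K)\ge K/16$. \qed

\section{Representation Selection: Proofs of Section~\ref{sec:alg}}\label{app:upper}
Fix $\phi$, $\psi$, $c$ and $\eps$. For \textsc{Refine} take $\psi=\phi$. Set
\[
\tau=\frac{\eps}{L^2},\qquad
\beta_1=\frac{AL^{10}}{\tau}\sqrt{\frac{d'}d},\qquad
\beta_2=AL^{10}\Big(1+\frac1\tau\sqrt{\frac d{d'}}\Big),\qquad
\Phi=\beta_1d+\beta_2d' .
\]
We will use
\begin{equation}\label{eq:beta}
\beta_1\ge\frac{AL^{10}}\tau,\qquad\beta_2\ge AL^{10},\qquad\beta_1\beta_2\ge\frac{A^2L^{20}}{\tau^2},\qquad
\Phi\le2AL^{12}\Big(\frac{\sqrt{dd'}}\eps+d'\Big).
\end{equation}

\subsection{Sampling and Regression}
For a sample $X=(x_i)$ from stage $h$, define the leverage
\[
\lev_\phi(x;X)=\min\Big\{\|\alpha\|^2:\sum_i\alpha_i\phi_h(x_i)=\phi_h(x)\Big\}\in[0,\infty].
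\]
When finite, it equals $\phi_h(x)^\top\Lambda^\dagger\phi_h(x)$, where $\Lambda=\sum_i\phi_h(x_i)\phi_h(x_i)^\top$. It can only decrease when $X$ grows.

We maintain a list $\mathcal P$ of pairs $(\pi,n)$. A \emph{batch} of $(\pi,n)$ consists of $n$ new episodes of $\pi$. When a pair is added to $\mathcal P$, we collect $L$ groups of $L$ batches $X^\pi_{uv}$. At each stage define
\[
\ell_\phi(x)=\min_{(\pi,n)\in\mathcal P}\ \min_{u\le L}\ \max_{v\le L}\ \lev_\phi(x;X^\pi_{uv}),\qquad
b=\min\big\{1,\max\{\beta_1\ell_\phi,\beta_2\ell_\psi\}\big\},
\]
where $\ell_\psi$ is defined like $\ell_\phi$. The \emph{bonus} $b$ equals $1$ for the empty list and decreases as the list grows.

A \emph{fresh sample} consists of $L$ new batches of every pair in $\mathcal P$. Consider a target $Y$ that is a function of the reward and next state at stage $h$, with values in a known interval of length at most $5H$. To estimate $\E[Y|x]$, we draw a fresh sample and form the least-squares prediction $\sum_i\alpha_iY_i$, where $\alpha$ attains $\lev_\phi$ (or $\alpha=0$ if the leverage is infinite). We then clip the prediction to the interval. For $Y=V(s_{h+1})$ we call the result $\wh PV$. Every regression has its own fresh sample.

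\begin{lemma}\label{lem:sample}
Statements (a) and (b) always hold. Statements (c) and (d) hold if $\phi$ is realizable.
\begin{enumerate}
\item[(a)] W.h.p., once $(\pi,n)$ has been added, $\sum_h\E^\pi b_h\le4HL\Phi/n$.
\item[(b)] Outside an exceptional set, a fresh sample $X$ has $\lev_\phi(x;X)\le\ell_\phi(x)$ and $\lev_\psi(x;X)\le\ell_\psi(x)$.
\item[(c)] Outside an exceptional set, if $b(x)<1$, the regression error at $x$ is at most $L^2\sqrt{b(x)/\beta_1}\le L^{-3}(\tau+b(x))$.
\item[(d)] Outside an exceptional set, if $b_h(x)<1$, there is $(\pi,n)\in\mathcal P$ such that $p_h(\cdot|x)$ has a density $\chi$ with respect to the law $\rho$ of $s_{h+1}$ under $\pi$, and $\E_\rho\chi^2\le2nb_h(x)/\beta_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\ell$ be the leverage of a new point with respect to one batch. Its leverage within the enlarged sample of $n+1$ points is $\ell/(1+\ell)$, read as $1$ if $\ell=\infty$. These $n+1$ leverages are exchangeable and sum to at most $d$. So $\E\min\{1,\beta_1\ell\}\le2\beta_1d/n$, and similarly for $\psi$. Summing over both representations, all stages and the batches of one group gives mean at most $2HL\Phi/n$. By Markov's inequality and independence, some group is within twice this bound except with probability $2^{-L}$.

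(b) Fix $x$, a position in the list and a group. Given the policy in that position, the $L$ batches of the group and the $L$ fresh batches are i.i.d. The probability that every fresh batch has strictly larger leverage than every batch of the group is at most $\binom{2L}L^{-1}\le2^{-L}$. Pooling batches only decreases the leverage. Take a union bound over positions and groups.

(c) By realizability, the error before clipping is $\sum_i\alpha_i(Y_i-\E[Y_i|x_i])$. By Hoeffding's inequality it is at most $L^2\|\alpha\|$ in absolute value, except with probability $e^{-\Omega(L)}$. Now use (b) and \eqref{eq:beta}.

(d) Fix $x$ and $(\pi,n)$, and let $\Sigma=\E^\pi\phi_h\phi_h^\top$. If $\phi_h(x)$ is not in the range of $\Sigma$, every batch gives infinite leverage almost surely. Otherwise let $y=\Sigma^\dagger\phi_h(x)$ and $q=y^\top\phi_h(x)$. With probability at least $1/2$, a batch has $\sum_i(y^\top\phi_h(x_i))^2\le2nq$. Its leverage at $x$ is then at least $q/(2n)$, by Cauchy--Schwarz. Every group contains such a batch, except with probability $L2^{-L}$.

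So, outside an exceptional set, the pair attaining $\ell_\phi(x)$ has $q\le2n\ell_\phi(x)\le2nb_h(x)/\beta_1$. For bounded $V$, realizability and Cauchy--Schwarz give
\[
(P_hV(x))^2\le q\,\E^\pi(P_hV)^2\le q\,\E_\rho V^2 .
\]
The Riesz representation theorem yields the density.
\end{proof}

\subsection{Exploration at Small Cost}

\begin{lemma}\label{lem:explore}
There is a procedure that uses $L^{O(1)}$ batches to build a list $\mathcal P$ of at most $L^5$ pairs. Every pair has $n\eps\le L^5\Phi$, and some pair has $n\ge\Phi/\tau$. If $\phi$ is realizable, then w.h.p.\ every pair has $nC(\pi)\le L^6\Phi$, and
\begin{equation}\label{eq:cover}
\E^\pi b_h\le\tau+2L^{-2}C(\pi)\qquad\text{for all policies $\pi$ and all $h$.}
\end{equation}
\end{lemma}

The number of rounds must not depend on the dimensions, because every round uses fresh data. We achieve this with multiplicative updates whose step size depends on the state.

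\paragraph{Stopping.} To \emph{stop} means to follow $\pi_c$ for the rest of the episode. A \emph{sub-policy} has weights $\pi_h(a|s)\ge0$ with $|\pi|:=\sum_a\pi_h(a|s)\le1$. It stops with the remaining probability. We write $\overline\E^\pi$ for expectations that count only the steps before stopping.

For a bonus $b$, let $S^b_h=\prod_{h'<h}(1-b_{h'}(x_{h'}))$. Let $\pi^b$ follow $\pi$ but stop after each step $h$ with probability $b_h(x_h)$. For $f\ge0$,
\begin{equation}\label{eq:kill}
\E^\pi\sum_hS_h^bf_h\le\E^{\pi^b}\sum_hf_h,\qquad\text{and}\qquad\E^\pi\sum_hS_h^bc_h=C(\pi^b).
\end{equation}
We say that $b$ satisfies $I(w,\kappa)$ if $\E^\pi\sum_hS^b_h(b_h-\kappa c_h)\le w$ for all $\pi$. The sum $\sum_hS_h^bb_h=1-\prod_h(1-b_h)$ dominates each $b_h$. So $I(w,\kappa)$ implies
\begin{equation}\label{eq:inv}
\E^\pi b_h\le w+\kappa C(\pi)\qquad\text{for all $\pi$ and $h$.}
\end{equation}

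\paragraph{The procedure.} Start with the empty list, $w=1$ and $\kappa=L^{-2}$. While $w>\tau$, run the epoch below, and then replace $(w,\kappa)$ by $(w/2,\kappa+L^{-3})$. There are at most $L$ epochs, so $\kappa\le2L^{-2}$ throughout.

Let $b^0$ be the bonus at the start of the epoch. Set
\[
\kappa'=\kappa+L^{-3}/2,\qquad n=\lceil80HL\Phi/w\rceil,\qquad T=L^4,
\]
and write $e^t=L^{-3}(\tau+b^t)$ for $t\ge0$. First compute a scale function backwards from $\sigma_{H+1}=0$:
\[
\sigma_h(s)=\max\Big\{w,\ \max_a\min\big\{1,\ b^0-\kappa'c+(1-b^0)\wh P\sigma_{h+1}+2e^0\big\}\Big\}.
\]
Let $\eta=1/(H\sigma_h(s))$ and $\pi^1_h(a|s)=e^{-L}$. For $t=1,\dots,T$, add $(\pi^t,n)$ to the list and let $b^t$ be the new bonus. Then compute backwards from $V^t_{H+1}=0$, at each state:
\begin{align*}
Q^t_h&=\min\big\{\sigma_h,\ b^t-\kappa'c+(1-b^t)\wh PV^t_{h+1}\big\},&
y&=\max\Big\{0,\ \eta^{-1}\log\sum_a\pi_h^t\exp(\eta Q^t_h)\Big\},\\
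\pi^{t+1}_h&=\pi^t_h\exp\big(\eta(Q^t_h-y)\big),&
V^t_h&=y+\eta^{-1}\big(|\pi^{t+1}|-|\pi^t|\big).
\end{align*}
The regressions use the intervals $[0,1]$ for $\sigma$ and $[-H,1]$ for $V^t$.

\begin{proof}[Proof of Lem.~\ref{lem:explore}]
We have $\Phi\cdot80/w\le n\le L^3\Phi/w$. Every epoch has $w>\tau$ and the last has $w\le2\tau$. This gives the claims that do not involve realizability.

Now let $\phi$ be realizable. The initial bonus satisfies $I(1,L^{-2})$. We show that an epoch turns $I(w,\kappa)$ into $I(w/2,\kappa+L^{-3})$, and that its policies have cost at most $L^3w$. The lemma then follows from \eqref{eq:inv}.

Pointwise statements about regressions are understood outside an exceptional set. By Lem.~\ref{lem:sample}(c), each regression made with bonus $b^t$ satisfies $(1-b^t)|\wh PV-PV|\le e^t$. Define
\[
\omega(\pi)=\frac{w+L^{-2}C(\pi)}{30L}.
\]
By \eqref{eq:inv}, $\E^\pi\sum_he^0_h\le\omega(\pi)$ for all $\pi$.

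\emph{Step 1. The scale.} Let $\pi$ stop when $\sigma_h(s)=w$, and otherwise play the maximizing action in the definition of $\sigma_h$. Unrolling that definition, and using \eqref{eq:kill} and $I(w,\kappa)$, gives
\begin{align*}
\E_\mu\sigma_1&\le w+\E^\pi\sum_hS_h^{b^0}(b^0_h-\kappa'c_h+3e^0_h)+o\\
&\le2w-\tfrac12L^{-3}C(\pi^{b^0})+3\omega(\pi^{b^0})+o\le3w.
\end{align*}
Also $\sigma_h(s)\ge P\sigma_{h+1}(s,a)-\kappa'c(s,a)$ for every action. Hence, for all $\pi$ and $h$,
\begin{equation}\label{eq:sigma}
\E^\pi\sigma_h\le4w+2L^{-2}C(\pi).
\end{equation}

\emph{Step 2. One state.} By construction, $|\pi^{t+1}|\le1$, with equality if $y>0$. Since $Q^t\le\sigma$, we have $\pi^{t+1}\le\exp(1/H)\,\pi^t$. The inequality $p\log(p/q)\ge p-q$ gives
\begin{equation}\label{eq:local1}
-H\sigma_h\le V^t_h\le\sum_a\pi^{t+1}_hQ^t_h\le\sigma_h .
\end{equation}
For every action, telescoping gives
\begin{equation}\label{eq:local2}
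\sum_{t=1}^T(Q_h^t-V_h^t)=\eta^{-1}\Big(\log\frac{\pi_h^{T+1}}{\pi_h^1}-|\pi^{T+1}|+|\pi^1|\Big)\le H(L+1)\sigma_h .
\end{equation}

The map $(b,v)\mapsto b+(1-b)v$ is nondecreasing in both arguments when $b,v\le1$. Moreover, $b^t\le b^0$ and $V^t\le\sigma$. So the second argument of the minimum defining $Q^t_h$ is at most $b^0-\kappa'c+(1-b^0)\wh P\sigma_{h+1}+2e^0$. It is also at most $1$, and hence at most $\sigma_h$. Therefore
\begin{equation}\label{eq:Q}
\big|Q^t_h-\big(b^t-\kappa'c+(1-b^t)PV^t_{h+1}\big)\big|\le e^t .
\end{equation}

\emph{Step 3. The cost of the iterates.} By Step 2 and Lem.~\ref{lem:sample}(a),
\[
\overline\E^{\pi^{t+1}}\sum_hb^t_h\le3\,\E^{\pi^t}\sum_hb^t_h\le3w/20 .
\]
Unroll \eqref{eq:local1} and \eqref{eq:Q}, and use $\sum_hS^{b^t}_hc_h\ge\sum_hc_h-H\sum_hb_h^t$ on the steps before stopping. This gives
\begin{equation}\label{eq:onpolicy}
\E_\mu V^t_1\le\overline\E^{\pi^{t+1}}\sum_hS_h^{b^t}(b^t_h+e^t_h-\kappa'c_h)+o\le\frac w4-\kappa'C(\pi^{t+1}).
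\end{equation}
On the other hand, $\E_\mu V_1^t\ge-H\E_\mu\sigma_1\ge-3Hw$. Thus $C(\pi^{t+1})\le4HL^2w\le L^3w$. The cost of $\pi^1$ is at most $HAe^{-L}$, which is negligible.

\emph{Step 4. Progress.} Let $\bar V$ be the average of $V^1,\dots,V^T$. By \eqref{eq:local2}, \eqref{eq:Q} and $b^T\le b^t\le b^0$, every action satisfies
\[
\bar V_h+\frac{H(L+1)}T\sigma_h\ge b^T-\kappa'c-e^0+(1-b^T)P\bar V_{h+1}.
\]
Unroll this along any policy $\pi$. By \eqref{eq:kill} and \eqref{eq:sigma}, the terms in $e^0$ and the terms in $\sigma$ each contribute at most $\omega(\pi^{b^T})$. By \eqref{eq:onpolicy}, $\E_\mu\bar V_1\le w/4$. Hence
\[
\E^\pi\sum_hS_h^{b^T}(b_h^T-\kappa'c_h)\le\frac w4+2\omega(\pi^{b^T})+o\le\frac w2+\frac{L^{-3}}2C(\pi^{b^T}).
\]
By \eqref{eq:kill}, this is $I(w/2,\kappa+L^{-3})$.
\end{proof}

Both subroutines begin by running this procedure. From now on $b$ is its final bonus, and
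\[
\lambda=\tau+L^{-2}c+b .
\]
If $\phi$ is realizable and $c$ is $\eps$-faithful, then \eqref{eq:cover} gives, for all $\pi$,
\begin{equation}\label{eq:lambda}
\E^\pi\sum_h\lambda_h\le3HL^{-2}\big(\eps+C(\pi)\big)\le\frac{\eps+\Delta(\pi)}{100}.
\end{equation}

\paragraph{Episodes and regret.} Each subroutine uses $L^{O(1)}$ batches in total. Each batch consists of $n$ episodes of a policy of cost at most $C(\pi)+\eps$, for some $(\pi,n)\in\mathcal P$. \textsc{Certify} also plays $\pi_c$ for $L^{O(1)}/\eps^2$ episodes. By Lem.~\ref{lem:explore}, there are at most $L^{O(1)}\Phi/\eps$ episodes, and at least $\Phi/\tau\ge4d/\eps^2$.

If $\phi$ is realizable and $c$ is $\eps$-faithful, then $\Delta\le2C+\eps$ shows that the regret is at most $L^{O(1)}\Phi$. With \eqref{eq:beta}, this proves all claims about episodes and regret in Props.~\ref{prop:refine} and~\ref{prop:certify}.

\subsection{Proof of Proposition~\ref{prop:refine}}
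\textsc{Refine} performs one pass of value iteration. Set $\wh V_{H+1}=0$. Let $\wh Q_h$ be the regression estimate for the reward plus $\wh V_{h+1}(s_{h+1})$, with interval $[0,(H-h+1)/H]$, and let $\wh V_h=\max_a\wh Q_h$. The output is $c'=\wh V-\wh Q$. Write $C'$ for its expected total.

Let $\mathrm{err}(\pi)=\E^\pi\sum_h(\wh Q_h-r_h-P_h\wh V_{h+1})$. Outside an exceptional set, each summand is at most $\lambda_h$ in absolute value. This follows from Lem.~\ref{lem:sample}(c) if $b<1$, and is trivial if $b=1$. By \eqref{eq:lambda}, $|\mathrm{err}(\pi)|\le(\eps+\Delta(\pi))/50$. Telescoping gives
\[
\Delta(\pi)=C'(\pi)+\mathrm{err}(\pi)-v,\qquad\text{where }v=\E_\mu\wh V_1-J^\star .
\]
Taking $\pi=\pi^\star$ shows $v\ge-\eps/50$. Taking $\pi=\pi_{c'}$ shows $v\le\eps/50$. So $|\Delta(\pi)-C'(\pi)|\le\eps/25+\Delta(\pi)/50$ for all $\pi$, and $c'$ is $(\eps/2)$-faithful. \qed

\subsection{Proof of Proposition~\ref{prop:certify}}
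After building $\mathcal P$, \textsc{Certify} performs $L$ independent runs of the following computation and returns the largest result.

\paragraph{Data.} For each stage $h$, collect two independent samples $X_1,X_2$. Each has two parts. The \emph{base} is a fresh sample. The \emph{supplement} contains, for each $(\pi,n)\in\mathcal P$, $n$ episodes that follow $\pi$ before stage $h$. At stage $h$ they play each action with probability $\eps/(A(\eps+c_h(s,a)))$, giving the remaining probability to $\pi_c$, and then they stop. Such an episode has expected cost at most $C(\pi)+\eps$.

Let $\G_h$ be the set of $x$ such that $b(x)<1$ and both bases give $\lev_\psi\le b(x)/\beta_2$. By Lem.~\ref{lem:sample}(b), $\G_h$ agrees with $\{b<1\}$ outside an exceptional set. Let $\Lambda_1,\Lambda_2$ be the design matrices of $X_1,X_2$ in the features $\psi$, and let $\Gamma=\Lambda_1^\dagger+\Lambda_2^\dagger$. Then
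\begin{equation}\label{eq:gamma}
\psi^\top\Gamma\psi\le2b/\beta_2\qquad\text{on }\G_h .
\end{equation}
Draw a $d'\times d'$ matrix $\Omega_h$ of independent uniform signs, and set
\[
z(x)=L^3\,\psi(x)^\top\Gamma^{1/2}\,\Omega_h\,\Gamma^{1/2}\psi(x).
\]
At a state $s$, we write $\sum_\G$ for the sum over the actions $a$ with $(s,a)\in\G_h$.

\paragraph{Value iteration.} Let $\gamma_h=2(H-h+1)/H$ and $U_{H+1}=0$. At stage $h$, the target is the reward plus $U_{h+1}(s_{h+1})$. It lies in $[-2,3]$, and its conditional mean is $f=r_h+P_hU_{h+1}$.

Let $g$ be the regression estimate of $f$ on $\phi$, from its own fresh sample. Let $\wh f_1,\wh f_2$ be the unclipped least-squares predictions on $\psi$ from $X_1,X_2$. Put $q=g+\lambda$ on $\G_h$ and $q=\gamma_h$ elsewhere. Let $U_h$ be the result of clipping
\[
\wt U_h(s)=\max_aq(s,a)+\sum_\G\frac{(\wh f_1-g)(\wh f_2-g)+z}{\lambda}
\]
to $[-\gamma_h,\gamma_h]$.

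The result of the run is the average of $U_1$ over the initial states of $\lceil L^2/\eps^2\rceil$ new episodes of $\pi_c$. W.h.p.\ it is within $\eps/2$ of $\E_\mu U_1$.

\paragraph{Step 1. Controlling the noise.} In both parts of the proposition $\psi$ is realizable. Fix $h$. Condition on $b$, on the state--action pairs in $X_1$ and $X_2$, on $U_{h+1}$ and on $g$. For $i=1,2$, let $\Psi_i$ be the feature matrix of $X_i$, and let $\zeta_i$ be the vector of its centered targets. The entries of $\zeta_1,\zeta_2$ are independent and centered, and each has range at most $5$. On $\G_h$,
\[
\xi_i:=\wh f_i-f=\psi^\top\Lambda_i^\dagger\Psi_i^\top\zeta_i .
\]

By Hoeffding's inequality, a fixed linear form in $\zeta_1$, $\zeta_2$ or $\Omega_h$ is at most $L$ times the Euclidean norm of its coefficients, except with probability $e^{-\Omega(L)}$. So on $\G_h$, outside an exceptional set,
\begin{equation}\label{eq:pointwise}
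|\xi_1|,|\xi_2|\le\theta:=L\sqrt{b/\beta_2},\qquad|z|\le2L^4b/\beta_2 .
\end{equation}
Let $u=f-g$ and $\bar u=u\,\one\{|u|\le4\theta\}$. Both are fixed under the conditioning. Define
\[
\Xi_h(s)=\sum_\G\frac{\xi_1\xi_2+z}\lambda,\qquad
\Xi'_h(s)=\Xi_h(s)+\sum_\G\frac{\bar u^2/2+\bar u(\xi_1+\xi_2)}\lambda .
\]
Since $\lambda\ge b$, \eqref{eq:pointwise} and \eqref{eq:beta} give, outside exceptional states,
\begin{equation}\label{eq:bounded}
|\Xi_h|,\ |\Xi'_h|\le3AL^4/\beta_2\le1/H .
\end{equation}
This is the step that needs $\beta_2\ge AL^{10}$, and so the source of the additive term $d'$.

Averages over states are much smaller. For a fixed state distribution $\nu$, let
\[
W_\nu=\E_\nu\sum_\G\frac{\psi\psi^\top}\lambda,\qquad F_\nu=\big\|\Gamma^{1/2}W_\nu\Gamma^{1/2}\big\|_{\mathrm F}.
\]
We claim that, except with probability $(AKL)^{O(1)}e^{-\Omega(L)}$,
\begin{equation}\label{eq:avg}
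\begin{gathered}
\Big|\E_\nu\sum_\G\frac{\xi_1\xi_2}\lambda\Big|\le L^2F_\nu,\qquad
\Big|\E_\nu\sum_\G\frac z\lambda\Big|\le L^4F_\nu,\\
\E_\nu\sum_\G\frac{\bar u^2/2+\bar u(\xi_1+\xi_2)}\lambda\ge-2L^2F_\nu .
\end{gathered}
\end{equation}

The first average is $\zeta_1^\top M\zeta_2$ with $M=\Psi_1\Lambda_1^\dagger W_\nu\Lambda_2^\dagger\Psi_2^\top$. We have $\|M\|_{\mathrm F}^2=\tr(W_\nu\Lambda_1^\dagger W_\nu\Lambda_2^\dagger)\le F_\nu^2$. Apply Hoeffding's inequality to each coordinate of $M\zeta_2$, and then to $\zeta_1$.

The second average is $L^3\langle\Omega_h,\Gamma^{1/2}W_\nu\Gamma^{1/2}\rangle$, a linear form in the signs.

For the third, let $E=\E_\nu\sum_\G\bar u^2/\lambda$ and $y=\E_\nu\sum_\G\bar u\psi/\lambda$. Cauchy--Schwarz gives $yy^\top\preceq EW_\nu$, so $y^\top\Gamma y\le EF_\nu$. The two cross terms $y^\top\Lambda_i^\dagger\Psi_i^\top\zeta_i$ therefore total at most $2L\sqrt{EF_\nu}\le E/2+2L^2F_\nu$ in absolute value.

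\paragraph{Step 2. Proof of (a).} Where \eqref{eq:pointwise} holds,
\[
(\wh f_1-g)(\wh f_2-g)=u^2+u(\xi_1+\xi_2)+\xi_1\xi_2\ge\frac{u^2}2+\frac{\bar u^2}2+\bar u(\xi_1+\xi_2)+\xi_1\xi_2 .
\]
Indeed, this is an equality if $|u|\le4\theta$, and otherwise $|u(\xi_1+\xi_2)|\le u^2/2$.

On $\G_h$ we have $f\le g+\lambda+u^2/(2\lambda)$, and elsewhere $f\le\gamma_h$. Hence $\wt U_h\ge\max_af+\Xi'_h$. Since $f\le\gamma_h-1/H$, \eqref{eq:bounded} shows that this inequality survives clipping. Unrolling it along $\pi^\star$ gives
\[
\E_\mu U_1\ge J^\star+\sum_h\E^{\pi^\star}\Xi'_h-o .
\]

Let $\nu_h$ be the law of $s_h$ under $\pi^\star$. It does not depend on the data. By \eqref{eq:avg}, w.h.p.
\[
\sum_h\E^{\pi^\star}\Xi'_h\ge Z-3L^2\sum_hF_{\nu_h},\qquad\text{where }Z=\sum_h\E_{\nu_h}\sum_\G\frac z\lambda .
\]
Given $b$ and all the sampled state--action pairs, $Z$ is a linear form in independent signs with variance $L^6\sum_hF_{\nu_h}^2$. By Lem.~\ref{lem:pz}, with probability at least $3/32$,
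\[
Z\ge\frac{L^3}{2\sqrt H}\sum_hF_{\nu_h}\ge3L^2\sum_hF_{\nu_h}.
\]
W.h.p.\ this happens in at least one of the $L$ runs. That run has $\E_\mu U_1\ge J^\star-o$, which proves (a).

\paragraph{Step 3. The norm $F_\nu$ for covered distributions.} Fix $(\pi,n)\in\mathcal P$ and let $\rho$ be the law of $s_h$ under $\pi$. Let $\Sigma$ be the mean of $\psi\psi^\top\one\{x\in\G_h\}$ in one supplement episode of this pair, given the bases. We have $1/\lambda\le L^2/(\eps+c)$, which is at most $A/\tau$ times the probability of the action in the supplement. So $W_\rho\preceq(A/\tau)\Sigma$.

Points of $\G_h$ have leverage at most $1$ with respect to each base. Lem.~\ref{lem:chernoff} therefore gives $n\Sigma\preceq2L\Lambda_i$ w.h.p., for $i=1,2$. Thus
\[
\Gamma W_\rho\Gamma\preceq2\sum_{i=1}^2\Lambda_i^\dagger W_\rho\Lambda_i^\dagger\preceq\frac{4AL}{\tau n}\,\Gamma .
\]

Now $F_\nu^2=\iint k\,\mathrm d\nu\,\mathrm d\nu$ for the symmetric nonnegative kernel
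\[
k(s,s')=\sum_{a:(s,a)\in\G_h}\ \sum_{a':(s',a')\in\G_h}\frac{\big(\psi(s,a)^\top\Gamma\psi(s',a')\big)^2}{\lambda(s,a)\lambda(s',a')} .
\]
By \eqref{eq:gamma}, for every $s$,
\[
\int k(s,\cdot)\,\mathrm d\rho=\sum_\G\frac{\psi^\top\Gamma W_\rho\Gamma\psi}\lambda\le\frac{8A^2L}{\tau n\beta_2}.
\]
If $\nu$ has density $\chi$ with respect to $\rho$, then $2\chi(s)\chi(s')\le\chi(s)^2+\chi(s')^2$ yields
\begin{equation}\label{eq:F}
F_\nu^2\le\frac{8A^2L}{\tau n\beta_2}\,\E_\rho\chi^2 .
\end{equation}

\paragraph{Step 4. Proof of (b).} Let $\phi$ be realizable and $c$ be $\eps$-faithful. Take $h\ge2$ and a pair $x$ at stage $h-1$ with $b(x)<1$, and let $\nu=p_{h-1}(\cdot|x)$. Outside an exceptional set, Lem.~\ref{lem:sample}(d), \eqref{eq:F} and \eqref{eq:beta} give
\[
F_\nu^2\le\frac{16A^2L\,b(x)}{\tau\beta_1\beta_2}\le16L^{-19}\tau b(x).
\]
The set of $x$ for which \eqref{eq:avg} fails is also exceptional. For the remaining $x$ we get $|P\Xi_h(x)|\le2L^4F_\nu\le\lambda(x)$. If instead $b(x)=1$, we use \eqref{eq:bounded} at the next state. Hence, for all $\pi$,
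\[
\E^\pi\Xi_h\le\E^\pi\lambda_{h-1}+o\qquad(h\ge2).
\]
For $h=1$, apply \eqref{eq:F} with $\nu=\rho=\mu$ and a pair with $n\ge\Phi/\tau\ge\beta_1/\tau$. With \eqref{eq:avg}, this gives $\E_\mu\Xi_1\le\tau$.

Let $\pi$ be greedy with respect to $q$. Outside an exceptional set, $q\le f+4\lambda$. On $\G_h$ this follows from Lem.~\ref{lem:sample}(c), and elsewhere from $b=1$. The same lemma, \eqref{eq:pointwise} and \eqref{eq:beta} give
\[
\sum_\G\frac{u^2+u(\xi_1+\xi_2)}\lambda\le A\Big(\frac{L^4}{\beta_1}+\frac{2L^3}{\sqrt{\beta_1\beta_2}}\Big)\le\tau .
\]
So $\wt U_h(s)\le(f+5\lambda)(s,\pi_h(s))+\Xi_h(s)$. The right side is at least $-\gamma_h$ by \eqref{eq:bounded}, so the inequality survives clipping. Unrolling it along $\pi$ and using \eqref{eq:lambda},
\[
\E_\mu U_1\le J(\pi)+6\,\E^\pi\sum_h\lambda_h+\tau+o
\le J^\star-\Delta(\pi)+\frac{6(\eps+\Delta(\pi))}{100}+\tau+o\le J^\star+\frac\eps2 .
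\]
This holds w.h.p.\ in all $L$ runs, which proves (b). \qed

\section{Auxiliary Results}

\begin{lemma}\label{lem:exceptional}
Given an exceptional set, w.h.p.\ the probability of visiting an exceptional state is negligible, simultaneously for all policies.
\end{lemma}
\begin{proof}
Let $p$ be this probability for the uniformly random policy. By Fubini's theorem, its mean over the data is at most $(AKL)^{O(1)}e^{-\Omega(L)}$. By Markov's inequality, w.h.p.\ $p$ is at most the square root of this bound. The trajectory law of any policy is at most $A^H$ times that of the uniform policy.
\end{proof}

\begin{lemma}\label{lem:pz}
If $Z$ is a linear form in independent uniform signs with variance $v$, then $\Prob(Z\ge\sqrt v/2)\ge3/32$.
\end{lemma}
\begin{proof}
Since $\E Z^4\le3v^2$, the Paley--Zygmund inequality gives $\Prob(Z^2\ge v/4)\ge3/16$. The law of $Z$ is symmetric.
\end{proof}

\begin{proposition}[Matrix Chernoff, \citealp{tropp}]\label{prop:tropp}
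Let $Y$ be a sum of independent positive semidefinite matrices of dimension $d'$, each of norm at most $1/L$, with $\E Y=I$. Then $Y\succeq I/2$ except with probability $d'e^{-L/8}$.
\end{proposition}

\begin{lemma}\label{lem:chernoff}
Let $\Lambda_0$ be a fixed matrix of dimension $d'$, and let $Y_1,\dots,Y_n$ be independent with $0\preceq Y_i\preceq\Lambda_0$. Except with probability $d'e^{-L/8}$,
\[
\sum_i\E Y_i\preceq2L\Big(\Lambda_0+\sum_iY_i\Big).
\]
\end{lemma}
\begin{proof}
Work on the range of $\Lambda_0$. View $Y=L\Lambda_0+\sum_iY_i$ as a sum of $L+n$ independent matrices. Each is at most $\Lambda_0\preceq\E Y/L$. After conjugating by $(\E Y)^{-1/2}$, Prop.~\ref{prop:tropp} gives $\E Y\preceq2Y$, and the claim follows.
\end{proof}

\end{document}
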